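# Achieving Order-Optimal Gradient Compression in the Kronecker Eigenbasis under Second-Moment Bounds in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2024) rotate each layer's gradient into the eigenbases of its input activations and output gradients, and observe that it becomes easier to compress. We prove that this space is optimal up to constant factors, in the worst case over all gradients whose two factors obey given second-moment bounds. The factors may be dependent and non-Gaussian.

For every spectrum, every number of clients and every expected uplink budget, we determine the minimax error of federated aggregation up to a universal constant. It is the value of a game between a bit allocation and a bipartite matching. Sparsification and scalar rounding in the mapping space attain it, and the lower bound covers all interactive protocols. We also show that Top-$\lceil(1+\delta)k\rceil$ in this space matches Top-$k$ after any orthogonal mapping, up to an error factor depending only on $\delta$. Finally, we determine the optimal excess risk of convex training with weight decay, up to a constant, whenever the optimal allocation gives each coordinate at most one bit per client.

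## 1. Introduction

Uplink communication often limits federated learning (FL), and the usual remedy is to sparsify or quantize gradients (Alistarh et al., 2017; Wangni et al., 2018). The effect of either operation depends on the coordinates in which it is applied. Kim et al. (2024) choose these coordinates using the structure of backpropagation. A layer's gradient is an average of products $\mathbf z\mathbf a^\top$, where $\mathbf a$ is the input activation and $\mathbf z$ is the output gradient. Their mapping expresses it in the eigenbases of the second moments of these two vectors.

**Motivation.** The evidence for this choice is experimental. The convergence theorem of Kim et al. uses only linearity and norm preservation, so it applies equally to every rotation. Gaussian transform coding does not settle the matter either. The mean gradient is the cross-moment of $\mathbf z$ and $\mathbf a$, and it vanishes if they are modeled as independent and centered. We therefore ask:

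*Given only the two second moments, how accurately can gradients be aggregated with $B$ bits? Could another space, or another kind of protocol, do substantially better?*

**Goal & Overview.** We consider all gradients consistent with the moment bounds. In the mapping space, each is a matrix of operator norm at most one with reweighted entries. The squared entries of such a matrix form a fractional matching between rows and columns, which leads to a rule for allocating bits.

The difficulty is to prove that this relaxation loses little. It ignores signs, although changing signs can multiply the operator norm of an $n\times n$ matrix by $\sqrt n$. A nonlinear code might exploit the discarded constraints. We rule this out by realizing every fractional matching, up to constants, by a random admissible gradient of high entropy.

**Main Contribution.** For this class of gradients we prove the following.

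- **Optimal aggregation.** An explicit convex program gives the minimax aggregation error up to a universal factor, with the same bit budget in the upper and lower bounds (Theorem 4.1).
- **Optimal space.** Given a $\delta$ fraction of extra coefficients, Top-$k$ in the mapping space is within a factor $C_\delta$ of Top-$k$ in every other orthonormal basis (Theorem 4.3).
- **Training.** The same program bounds the total uplink cost of training. For convex losses with weight decay, the bounds match when no coordinate is allocated more than one bit per client (Theorem 4.4).
- **Explicit rates.** For power-law spectra outside certain critical exponents, we obtain sharp rates independent of the layer widths. Allocating bits according to the Kronecker eigenvalues alone can be polynomially suboptimal (Section 6.1).

These are worst-case statements about what the moment bounds guarantee. We have not optimized the constants.

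## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A *contraction* is a matrix of operator norm at most one. The letters $c,C$ denote positive universal constants, and information is measured in bits.

### 2.1. Federated Learning

There are $N$ clients and a server. The model $W\in\mathbb R^d$ is a finite list of weight matrices indexed by layers $l$.

**Definition 2.1 (Protocol).** All parties share random coins and see every transmitted bit. The coins and the transcript determine which client speaks next and when to stop. A client's bit may also depend on its own input. The server's output is a function of the coins and the transcript. The protocol has *budget $B$* if, on every input, the expected total number of transmitted bits is at most $B$.

Thus interaction and downlink communication are free. Private coins can be included among the shared ones.

### 2.2. Gradient Compression

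Fix positive semidefinite matrices $Z_l,A_l$, known to all parties.

**Definition 2.2 (Admissible gradients).** The class $\mathcal G$ consists of all $G=(G_l)_l$ such that, for each $l$, some random pair $(\mathbf z_l,\mathbf a_l)$ satisfies

$$G_l=\mathbb E[\mathbf z_l\mathbf a_l^\top],\qquad \mathbb E[\mathbf z_l\mathbf z_l^\top]\preceq Z_l,\qquad \mathbb E[\mathbf a_l\mathbf a_l^\top]\preceq A_l .$$

The expectation may be an average over a local dataset and several local steps. Different clients may have unrelated distributions. A mini-batch gradient is covered when the empirical moments of that batch obey the bounds. We assume $\mathcal G\ne\{0\}$.

**Definition 2.3 (Aggregation error).** Let

$$\operatorname{Err}(N,B)=\inf\ \sup_{G^1,\dots,G^N\in\mathcal G}\ \mathbb E\Big\|\widehat G-\frac1N\sum_{i=1}^NG^i\Big\|^2,$$

where client $i$ holds $G^i$ and the infimum is over protocols with budget $B$ and output $\widehat G$.

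**Definition 2.4 (Top-$k$ error).** Let $\operatorname{tail}_k(g)$ be the squared norm of $g$ after its $k$ entries of largest magnitude are removed. For an orthogonal map $\psi$ of $\mathbb R^d$, put $R_k(\psi)=\sup_{G\in\mathcal G}\operatorname{tail}_k(\psi(G))$.

## 3. Proposed Method

### 3.1. From the Mapping Space to a Matching Problem

Diagonalize $Z_l=Q_l\operatorname{diag}(z_u)Q_l^\top$ and $A_l=P_l\operatorname{diag}(a_v)P_l^\top$, with eigenvalues in decreasing order. The mapping of Kim et al. (2024) is

$$\varphi(G)=(Q_l^\top G_lP_l)_l .$$

Form a bipartite graph whose vertices are the rows and columns of all layers. Its edges $e=(u,v)$ are the $d$ matrix entries, with weights $\lambda_e=z_ua_v$. We identify a vector indexed by edges with the corresponding block-diagonal matrix.

A *fractional matching* is a vector $x\ge0$ with $\sum_{e\ni u}x_e\le1$ at every vertex $u$. Let $\mathcal M$ be the set of fractional matchings, and put

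$$\operatorname{match}(y)=\max_{x\in\mathcal M}\sum_ex_ey_e.$$

Since the graph is bipartite, this is the maximum weight of an ordinary matching.

**Lemma 3.1.** *We have $\varphi(\mathcal G)=\{(\sqrt{\lambda_e}\,H_e)_e: H\text{ is a block-diagonal contraction}\}$. Consequently, for every $g\in\varphi(\mathcal G)$ and every vector $t\ge0$,*

$$\sum_et_eg_e^2\le\operatorname{match}\big((\lambda_et_e)_e\big).\tag{1}$$

*Proof.* Cauchy–Schwarz gives $|p^\top G_lq|\le\|Z_l^{1/2}p\|\,\|A_l^{1/2}q\|$ for all $p,q$. Hence $G_l=Z_l^{1/2}H_lA_l^{1/2}$ for a contraction $H_l$. Conversely, this matrix arises from $\mathbf a_l=A_l^{1/2}\xi$ and $\mathbf z_l=Z_l^{1/2}H_l\xi$, where $\mathbb E\xi\xi^\top=I$. Rotating proves the first claim. Rows and columns of a contraction have norm at most one, so $(H_e^2)_e\in\mathcal M$. ∎

Define the convex decreasing functions

$$f_N(b)=\frac1{1+N(4^{b/N}-1)},\qquad f_\infty(b)=\frac1{1+b\ln4}.$$

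They satisfy $4^{-b}\le f_N(b)\le f_\infty(b)\le1/(1+b)$ for $b\ge0$. Our central quantity is

$$\boxed{\ \mathcal E_N(B)=\min_{b\ge0,\ \sum_eb_e=B}\ \operatorname{match}\big((\lambda_ef_N(b_e))_e\big).\ }\tag{2}$$

The designer discounts edges by spending bits on them, and the adversary then selects the heaviest matching.

By linear programming duality, (2) minimizes $\sum_uy_u$ over allocations $b$ and vertex potentials $y\ge0$, subject to $\lambda_{uv}f_N(b_{uv})\le y_u+y_v$. This is a convex program with $O(d)$ variables and constraints. For one client it gives

$$b_{uv}=\frac12\log_2^+\frac{z_ua_v}{y_u+y_v}.$$

This is reverse water-filling with a separate level for each row and each column.

### 3.2. Application to Communication-efficient FL

**Bit allocation.** Let $b$ solve (2), and write $E=\mathcal E_N(B)$. Set

$$n_e=\min\{N,\lfloor b_e/4\rfloor\},\qquad r_e=\max\{0,\lfloor b_e/N\rfloor-4\},\qquad \nu=\sum_en_e .$$

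Call $e$ *active* if $n_e\ge1$, and give it the step size $s_e=16n_e\sqrt{E/\nu}$.

**Client-side rounding.** To report $g_e$, a client rounds $g_e/s_e$ at random to an adjacent integer $q$, without bias. It sends a sign bit, the $r_e$ lowest bits of $|q|$, and $\lfloor|q|/2^{r_e}\rfloor$ in unary. This Rice code uses $r_e+2+\lfloor|q|/2^{r_e}\rfloor$ bits.

**Algorithm 1** Aggregation in the mapping space

1. Each client $i$ computes $g^i=\varphi(G^i)$.
2. For each active $e$, the shared coins select $n_e$ clients uniformly without replacement.
3. Each selected client reports its coordinate $e$, using independent rounding.
4. The server averages the values $s_eq$ to obtain $\hat g_e$, and sets inactive coordinates to zero.
5. The server returns $\varphi^{-1}(\hat g)$.

**Training.** For a run of $T$ rounds, use the allocation for $N=\infty$, so that $E=\mathcal E_\infty(B)$ and $r_e=0$. Take $T\ge\max\{1,\max_en_e\}$. In each round, request each active coordinate with probability $n_e/T$ from a uniformly random client. The server multiplies the decoded value by $T/n_e$, sets all unrequested coordinates to zero, and takes a gradient step. Here $B$ is the budget for the entire run.

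**Remark (Public data).** The mapping and the allocation depend only on $Z_l$, $A_l$, $N$ and $B$. Section 6.2 treats moments estimated from public samples.

## 4. Optimality and Convergence Analysis

**Theorem 4.1.** *For all moment bounds $Z_l,A_l$, all $N\ge1$ and all $B\ge0$,*

$$c\,\mathcal E_N(B)\le\operatorname{Err}(N,B)\le576\,\mathcal E_N(B).$$

*Algorithm 1 has budget $B$ and attains the upper bound.*

The lower bound applies to low-rank methods, sketches, learned codes and interactive schemes alike. None of them improves on Algorithm 1 over $\mathcal G$ by more than a universal factor. For one client, the same order of error is attained by a deterministic code of fixed length.

**Corollary 4.2.** *For an integer $B\ge0$, let $\varepsilon_B$ be the least radius for which $2^B$ Euclidean balls cover $\mathcal G$. Then $c\,\mathcal E_1(B)\le\varepsilon_B^2\le36\,\mathcal E_1(B)$.*

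This determines, up to a universal factor, the entropy numbers of every map $H\mapsto Z^{1/2}HA^{1/2}$ from the operator norm to the Frobenius norm.

The next theorem concerns the mapped Top-$k$ compressor of Kim et al. (2024), which does not use the eigenvalues.

**Theorem 4.3.** *For every $\delta>0$ there is $C_\delta$ such that, for all moment bounds, all $k\ge1$ and every orthogonal map $\psi$ of $\mathbb R^d$,*

$$R_{\lceil(1+\delta)k\rceil}(\varphi)\le C_\delta\,R_k(\psi).$$

The competitor $\psi$ may depend on $k$, may mix layers, and need not have Kronecker structure.

For training, let client $i$ hold a differentiable function $F_i$ with $\nabla F_i(W)\in\mathcal G$ for every $W$. Put $\bar F=\frac1N\sum_iF_i$.

**Theorem 4.4.** *(a) Let the $F_i$ be convex, and let $F=\bar F+\frac\mu2\|\cdot\|^2$ with $\mu>0$. Let $\operatorname{Risk}(N,B)$ be the minimax value of $\mathbb EF(\widehat W)-\min F$ over such functions and protocols with budget $B$. Then*

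$$\frac{c\,\mathcal E_N(B)}\mu\le\operatorname{Risk}(N,B)\le\frac{C\,\mathcal E_\infty(B)}\mu .$$

*If an optimal allocation for $\mathcal E_N(B)$ has $\max_eb_e\le N$, then $\mathcal E_\infty(B)\le3\mathcal E_N(B)$, so the bounds match.*

*(b) Let $\bar F$ be $L$-smooth and possibly nonconvex, with $\bar F(0)-\inf\bar F\le\Delta$ and $L,\Delta>0$. With budget $B$ and a suitable constant step size, the training procedure satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\bar F(W_t)\|^2\le34\sqrt{L\Delta\,\mathcal E_\infty(B)}+256\,\mathcal E_\infty(B).$$

We do not claim that part (b) is tight. All our lower bounds rest on the following lemma.

**Lemma 4.5.** *Let $x\in\mathcal M$ and $X_e=\sqrt{x_e}\,\theta_e$, with independent standard Gaussian $\theta_e$. There are positive integers $D_u$, depending measurably on $X$, such that*

$$\Big(\frac{X_{uv}}{D_uD_v}\Big)_{uv}\ \text{is always a contraction},\qquad \mathbb ED_u^2\le8\ \text{ at every vertex }u .$$

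The expected operator norm of $X$ itself can grow with the dimension, for instance when $X$ is diagonal. The lemma removes this growth at a constant expected cost for each row and column, and it preserves all signs. To handle $N$ clients, we share each Gaussian coordinate among groups of clients whose sizes are set by the optimal allocation. The proofs are in the Appendix.

## 5. Related Works

**Compression in an alternative space.** The mapping is due to Kim et al. (2024). The same eigenbasis appears in preconditioning (George et al., 2018) and pruning (Wang et al., 2019). Safaryan et al. (2021) use smoothness matrices to improve the guarantees of particular compressed methods. Birnick & Saab (2026) study two-sided rate allocation for Gaussian weights under a Kronecker-factored distortion. Importance sampling, random rounding and variable-length codes are standard tools (Alistarh et al., 2017; Wangni et al., 2018). The new part of Algorithm 1 is its allocation.

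**Communication lower bounds.** Suresh et al. (2017) obtain the rate $\min\{1,d/B\}$ for aggregation over the Euclidean unit ball in the low-rate regime. Mayekar & Tyagi (2020) study gradient compression under $\ell_p$ constraints. Enclosing $\mathcal G$ in a Euclidean ball gives a nontrivial rate only when $B$ is at least of order $d$, whereas (2) can be small independently of $d$. We use the standard fact that conditioning on a transcript preserves independence between clients.

**Optimal bases.** Mallat & Zeitouni (2011) conjectured that the covariance eigenbasis is optimal for Top-$k$ approximation of Gaussian vectors. Litvak & Tikhomirov (2018) proved this up to a constant; see also Gao et al. (2026). Those results concern a Gaussian law.

For worst-case classes, the closest ideas are the optimality of unconditional bases (Donoho, 1993) and the hardest-hyperrectangle method (Donoho et al., 1990). Our saddle-point argument follows the latter. Both require stability under arbitrary sign changes of coordinates, which $\mathcal G$ lacks. Lemma 4.5 replaces that property.

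**Geometry of matrix classes.** Entropy numbers are known for ellipsoids (Gordon et al., 1987) and for unweighted embeddings of Schatten classes (Hinrichs et al., 2017). General comparisons between volume and approximation numbers under cotype assumptions (Pajor & Tomczak-Jaegermann, 1989) may offer another route to parts of Corollary 4.2. We know of no earlier statement of (2).

Lust-Piquard (1997) showed that a matrix with bounded row and column norms is dominated entrywise by a bounded operator. Lemma 4.5 is a probabilistic relative of that theorem. Grothendieck-type factorization was used to regularize random matrices by Le et al. (2017), among others.

## 6. Further Studies

### 6.1. Power-law Spectra

Consider one layer with $z_u=u^{-\alpha}$ and $a_v=v^{-\beta}$, where $\alpha,\beta>0$ and $\alpha+\beta>1$. Put

$$\gamma=\min\Big\{\alpha,\ \beta,\ \frac{\alpha+\beta-1}2\Big\}.$$

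**Corollary 6.1.** *Suppose $|\alpha-\beta|\ne1$, $\gamma\ne1$ and $B\ge1$. Up to constants depending only on $\alpha,\beta$,*

$$\mathcal E_N(B)\asymp\begin{cases}B^{-\gamma},&\gamma<1,\\ B^{-\gamma}\min\{N,B\}^{\gamma-1},&\gamma>1,\end{cases}$$

*for $1\le N\le\infty$. The upper bound holds for all widths, and the lower bound holds when both widths are at least $B$.*

For $\gamma>1$, convex training therefore reaches excess risk $\varepsilon$ with $O(1+1/(\mu\varepsilon))$ uplink bits in total, however wide the layer is. For $\gamma<1$ and widths at least $B$, the bounds of Theorem 4.4(a) match for every $N$.

**Ranking by eigenvalues is insufficient.** Let $N=1$ and $\beta<\alpha<\beta+1$, with $B$ an integer and widths at least $2B$. Suppose that $b_e$ is a nondecreasing function of $\lambda_e$, as in ordinary water-filling. The first row has $B$ entries of weight at least $B^{-\beta}$, so every lighter entry receives at most one bit. The diagonal entries with $u>B^{\beta/(\alpha+\beta)}$ then form a matching whose discounted weight is at least of order $B^{-2\beta\gamma/(\alpha+\beta)}$. This is polynomially larger than $B^{-\gamma}$.

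### 6.2. Estimated Moments

We state the result for one layer and pad the spectra with zeros.

**Proposition 6.2.** *Suppose the parties know $\epsilon>0$ and positive semidefinite estimates satisfying*

$$\tfrac12A-\epsilon I\preceq\widehat A\preceq2A+\epsilon I,\qquad \tfrac12Z-\epsilon I\preceq\widehat Z\preceq2Z+\epsilon I .$$

*There is a protocol with budget $B$, using only these estimates, whose error over $\mathcal G$ is at most*

$$C\Big(\mathcal E_N(B)+\sum_uz_u\min\{a_u,\epsilon\}+\sum_ua_u\min\{z_u,\epsilon\}\Big).$$

The estimates need no eigengap. They may also have low rank, as happens when there are few public samples.

## 7. Conclusion

When two second moments are all that is known about a layer's gradient, their eigenbases form an order-optimal space for compression. The cost of aggregation is given by the matching program (2), and coordinatewise operations attain it. We leave open whether $\delta=0$ is possible in Theorem 4.3. Tight training bounds for nonconvex losses, and for few clients at high accuracy, also remain open.

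## A. Appendix

### A.1. Proof of Lemma 4.5

We use two classical inequalities.

- **Grothendieck.** For a real matrix $M$, the maximum of $\sum M_{uv}\langle p_u,q_v\rangle$ over unit vectors is at most $K_G$ times its maximum over signs. Moreover, $K_G<1.783$ (Krivine, 1979).
- **Sudakov–Fernique.** If one finite centered Gaussian process has increment variances no larger than those of another, then its expected maximum is no larger.

Let $\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Call a vector $y$ indexed by vertices *feasible* if $\operatorname{diag}(y)\succeq\widetilde X$. Feasible vectors are nonnegative and form a convex set.

**Step 1: fixed vertex weights.** Fix $\omega_u>0$ and put $M_{uv}=\sqrt{\omega_u\omega_v}\,X_{uv}$. The minimization below is strictly feasible, so semidefinite duality and Grothendieck's inequality give

$$\min_{y\text{ feasible}}\omega^\top y=\max_{Y\succeq0,\ Y_{uu}=\omega_u}\langle\widetilde X,Y\rangle\le2K_G\max_{\epsilon}\sum_{(u,v)}M_{uv}\epsilon_u\epsilon_v ,$$

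where $\epsilon$ assigns a sign to every vertex.

Put $\rho_u^2=\omega_u\sum_{v\sim u}x_{uv}\omega_v$, the total variance of the entries of $M$ at $u$. Any two sign vectors satisfy

$$(\epsilon_u\epsilon_v-\epsilon'_u\epsilon'_v)^2\le(\epsilon_u-\epsilon'_u)^2+(\epsilon_v-\epsilon'_v)^2 .$$

We may therefore compare with the process $\sum_u\rho_u\epsilon_u\xi_u$, where the $\xi_u$ are independent standard Gaussians. Its expected maximum is $\sqrt{2/\pi}\sum_u\rho_u$. By Cauchy–Schwarz and $x\in\mathcal M$,

$$\sum_u\rho_u\le\Big(\sum_u\omega_u\Big)^{1/2}\Big(\sum_u\sum_{v\sim u}x_{uv}\omega_v\Big)^{1/2}\le\sum_u\omega_u .$$

Hence

$$\mathbb E\min_{y\text{ feasible}}\omega^\top y\le2.85\sum_u\omega_u.\tag{3}$$

**Step 2: all vertices at once.** Let $\mathcal D$ be the convex set of means $\mathbb Ey(X)$ of measurable, integrable, feasible choices $y(X)$. A choice within $\eta$ of the minimum in (3) is obtained by taking the first suitable vector in an enumeration of the rational vectors. In particular, $\mathcal D$ is nonempty.

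Suppose that $\mathcal D$ misses the open set $\{y:y_u<3\text{ for all }u\}$. Separation gives a nonzero $\omega\ge0$ with $\omega^\top y\ge3\sum_u\omega_u$ on $\mathcal D$. Applying (3) to the weights $\omega_u+\eta$ and letting $\eta\to0$ gives a contradiction. Thus some feasible choice has $\mathbb Ey_u<3$ at every vertex.

Set $D_u=\lfloor\sqrt{y_u}\rfloor+1$. Then $\mathbb ED_u^2\le(1+\sqrt3)^2<8$, and $\operatorname{diag}(D_u^2)\succeq\widetilde X$. For $H_{uv}=X_{uv}/(D_uD_v)$, the latter inequality says that $2p^\top Hq\le\|p\|^2+\|q\|^2$ for all $p,q$. So $H$ is a contraction. ∎

### A.2. Upper Bound in Theorem 4.1

Write $f=f_N$ and $m_e=\frac1N\sum_i(g_e^i)^2$. By (1), $\sum_ef(b_e)m_e\le E$. We claim that

$$\begin{aligned}1&\le256f(b_e)&&\text{if }n_e=0,\\ 1/n_e&\le512f(b_e)&&\text{if }1\le n_e<N,\\ 4^{-r_e}/n_e&\le1024f(b_e)&&\text{if }n_e\ge1.\end{aligned}\tag{4}$$

In the first case $b_e<4$, and $f(b_e)\ge4^{-b_e}$. In the second case $4\le b_e<4N$. Convexity of $4^t$ then gives $1/f(b_e)\le1+255b_e/4\le64b_e$, while $n_e\ge b_e/8$. The third line follows from the second unless $n_e=N$. In that case $r_e>b_e/N-5$ and $1/f(b_e)\le N4^{b_e/N}$.

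**Error.** An inactive coordinate contributes at most $m_e$. Sampling contributes at most $m_e/n_e$, and nothing when $n_e=N$. By (4), these terms total at most $512E$. Rounding is conditionally unbiased and adds at most $\sum_{e\text{ active}}s_e^2/(4n_e)\le64E$.

**Bits.** Nothing is sent if $\nu=0$. Otherwise, $\mathbb E|q|=|g_e|/s_e$. Using $|t|\le1+t^2/4$ and (4), the expected total length is at most

$$\sum_en_e(r_e+3)+\frac{\nu}{1024E}\sum_{e\text{ active}}\frac{4^{-r_e}m_e}{n_e}\le\sum_en_e(r_e+4)\le\sum_eb_e=B.\qquad∎$$

### A.3. Lower Bound in Theorem 4.1

Write $\operatorname{mmse}(Y\mid O)=\mathbb E\operatorname{Var}(Y\mid O)$.

**Lemma A.1.** *Let $\theta$ be standard Gaussian, and let $O$ satisfy $I(\theta;O)=\iota$. Let $Y=\theta/S$, where $S\ge1$ and $\mathbb ES\le8$. The dependence among $\theta,S,O$ is arbitrary. For a universal $c_0>0$:*

*(i) if $\iota\le1/8$, then $\operatorname{mmse}(Y\mid O)\ge c_0$;*

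*(ii) if $S$ is integer-valued, then $\operatorname{mmse}(Y\mid O)\ge c_04^{-\iota}$.*

*Proof.* (i) For any estimator $\widehat Y(O)$, Pinsker's inequality gives

$$\Pr(\theta\widehat Y\le0)\ge\tfrac12-\sqrt{(\iota\ln2)/2}\ge\tfrac14.$$

Also $\Pr(|\theta|<1/20)\le0.04$ and $\Pr(S>100)\le0.08$. With probability at least $1/8$, therefore, $|Y-\widehat Y|\ge|Y|\ge1/2000$.

(ii) A positive integer variable of mean at most $8$ has entropy at most $\log_2(8e)$. Thus

$$h(Y\mid O,S)=h(\theta\mid O,S)-\mathbb E\log_2S\ge h(\theta)-\iota-\log_2(64e).$$

The Gaussian maximum-entropy bound gives $\operatorname{mmse}(Y\mid O,S)\ge4^{-\iota}/(64e)^2$. Removing $S$ from the conditioning cannot decrease the error. ∎

**Step 1: a saddle point.** The function $\sum_e\lambda_ex_ef(b_e)$ is continuous, convex in $b$ and linear in $x$, on compact convex sets. Let $(b,x)$ be a saddle point, and put

$$\sigma_e^2=\lambda_ex_e,\qquad \tau=\max_e\sigma_e^2|f'(b_e)|.$$

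Then $E=\sum_e\sigma_e^2f(b_e)$. Optimality of $b$ implies

$$\sigma_e^2|f'(b_e)|\le\tau,\quad\text{with equality whenever }b_e>0.\tag{5}$$

Differentiating, and using $4^t-1\le t\,4^t\ln4$, we also have

$$|f'(b)|=(\ln4)\,4^{b/N}f(b)^2\ge\frac{f(b)}{1+b}.\tag{6}$$

**Step 2: the hard input.** For $n=N$, or $n$ a power of two below $N$, partition the clients into $n$ intervals with endpoints $\lfloor jN/n\rfloor$, $0\le j\le n$. These partitions are nested, and every interval has at least $N/(2n)$ clients.

Assign to edge $e$ the partition with $k_e$ groups, chosen as follows:

- if $64(1+b_e)\le N$, let $k_e$ be the power of two in $[32(1+b_e),64(1+b_e))$;
- otherwise, let $k_e=N$.

For each edge $e$ and each of its groups $J$, draw an independent standard Gaussian $\theta_{e,J}$. Client $i$ forms $X_e^i=\sqrt{x_e}\,\theta_{e,J}$, where $J$ is its group for $e$. Each $X^i$ has the law required by Lemma 4.5. Apply that lemma, put $S_{uv}^i=D_u^iD_v^i$, and give the client the mapped gradient

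$$g_e^i=\sigma_e\theta_{e,J}/S_e^i .$$

By Lemma 3.1, $g^i\in\varphi(\mathcal G)$ always. By Cauchy–Schwarz, $\mathbb ES_e^i\le8$.

**Step 3: dividing the information.** Fix a protocol with budget $B$ and transcript $\Pi$. Let $\mathcal F_e$ consist of the coins and all variables $\theta_{e',J'}$ with $k_{e'}<k_e$. Define

$$\iota_{e,J}=I(\theta_{e,J};\Pi\mid\mathcal F_e)=I(\theta_{e,J};\Pi,\mathcal F_e),\qquad \iota_e=\sum_J\iota_{e,J}.$$

Apply the chain rule across the values of $k_e$. Within each value, use superadditivity of information for independent variables. Since transcripts are prefix-free given the coins,

$$\sum_e\iota_e\le H(\Pi\mid\text{coins})\le B.\tag{7}$$

**Step 4: dividing the error.** Because the partitions are nested, every Gaussian variable outside $\mathcal F_e$ affects only one group of $e$. The inputs of these groups are therefore independent given $\mathcal F_e$. Given the coins, the event $\Pi=\pi$ is an intersection of conditions on individual clients. Hence the groups remain independent given $(\mathcal F_e,\Pi)$.

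Let $Y_{e,J}=\theta_{e,J}\,|J|^{-1}\sum_{i\in J}1/S_e^i$. Coordinate $e$ of the mean gradient equals $\sigma_e\sum_J(|J|/N)Y_{e,J}$. Its mean squared estimation error thus satisfies

$$\operatorname{err}_e\ge\frac{\sigma_e^2}{4k_e^2}\sum_J\operatorname{mmse}(Y_{e,J}\mid\mathcal F_e,\Pi).\tag{8}$$

Here $Y_{e,J}$ is $\theta_{e,J}$ divided by the harmonic mean of the $S_e^i$. That mean is at least one and has expectation at most $8$. So Lemma A.1(i) applies, and part (ii) applies when the groups are singletons.

**Step 5: a linear lower bound for each edge.** We show that

$$\operatorname{err}_e\ge c\,\ell_e,\qquad\text{where }\ \ell_e=\sigma_e^2f(b_e)+\tau(b_e-\iota_e).\tag{9}$$

Drop the subscript $e$, and write $f$ for $f(b)$.

*Case 1: $64(1+b)\le N$.* If $\iota>2(1+b)$, then (5) and (6) give $\tau(\iota-b)\ge\tau(1+b)\ge\sigma^2f$. Hence $\ell\le0$.

Otherwise, at most $8\iota\le k/2$ groups have $\iota_{e,J}>1/8$. By (8) and Lemma A.1(i),

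$$\operatorname{err}\ge\frac{c_0\sigma^2}{8k}\ge\frac{c_0\sigma^2f}{512}.$$

By (5), $\tau b=\sigma^2f\cdot(bf\ln4)\,4^{b/N}\le2\sigma^2f$. Thus $\ell\le3\sigma^2f$, which proves (9).

*Case 2: $N<64(1+b)$.* The groups are singletons. Put $t=(b-\iota)/N$ and

$$\kappa=N4^{b/N}f=1+(N-1)f\in[1,65].$$

By (8), Lemma A.1(ii) and Jensen's inequality,

$$\operatorname{err}\ge\frac{c_0\sigma^2}{4N}4^{-\iota/N}\ge\frac{c_0}{260}\,\sigma^2f\,4^t .$$

By (6), $N\sigma^2|f'(b)|=\kappa(\ln4)\sigma^2f$, which lies between $\sigma^2f$ and $91\sigma^2f$. There are three ranges of $t$:

- If $t\le-1$, then (5) gives $\ell\le0$.
- If $-1<t\le0$, then $\ell\le\sigma^2f$ and $4^t\ge1/4$.
- If $t>0$, then $b>0$. Equality in (5) gives $\ell\le(1+91t)\sigma^2f\le92\cdot4^t\sigma^2f$.

This proves (9) in each range.

Summing (9) and using (7), the average error on the hard input is at least

$$c\Big(E+\tau\Big(B-\sum_e\iota_e\Big)\Big)\ge cE.$$

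The worst-case error is at least this average. ∎

**Proof of Corollary 4.2.** A cover defines a one-client protocol, which gives the lower bound. For the upper bound, (1) places $\varphi(\mathcal G)$ in the ellipsoid with semiaxes $\sqrt E\,2^{b_e}$.

For an ellipsoid with semiaxes $t_1\ge t_2\ge\cdots$, the covering radius with $M$ balls is at most $6\max_k(t_1\cdots t_k/M)^{1/k}$ (Gordon et al., 1987). Here $t_1\cdots t_k\le E^{k/2}2^B$. Taking $M=2^B$ gives radius at most $6\sqrt E$. ∎

### A.4. Proof of Theorem 4.3

Put $K=\lceil(1+\delta)k\rceil$ and $\eta=\delta/(2+2\delta)$, so that $1-k/K\ge2\eta$. Fix $g\in\varphi(\mathcal G)$ with $\operatorname{tail}_K(g)>0$, and let $\tau$ be its $K$-th largest magnitude. Set

$$\sigma_e=\min\{|g_e|,\tau\},\qquad V=\sum_e\sigma_e^2=K\tau^2+\operatorname{tail}_K(g).$$

By Lemma 3.1, $x_e=\sigma_e^2/\lambda_e$ is a fractional matching, with $0/0=0$.

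Let $\xi=(\sigma_e\theta_e)_e$ with independent standard Gaussians, and let $\zeta=\psi\varphi^{-1}(\xi)$. The coordinates of $\zeta$ are centered Gaussians whose variances $v_j$ satisfy $v_j\le\tau^2$ and $\sum_jv_j=V$. Therefore

$$\mathbb E\min\{\zeta_j^2,\eta^2\tau^2\}\ge v_j\,\mathbb E\min\{\theta^2,\eta^2\}\ge v_j\eta^2(1-\eta).$$

Removing $k$ coordinates lowers the sum of these truncated squares by at most $k\eta^2\tau^2$. Since $\tau^2\le V/K$,

$$\mathbb E\operatorname{tail}_k(\zeta)\ge\eta^2V(1-\eta-k/K)\ge\eta^3V .$$

Apply Lemma 4.5 to $(\sqrt{x_e}\,\theta_e)_e$. For $t>0$, obtain $\xi^\circ$ from $\xi$ by zeroing every row and column with $D_u>t$. The retained part of $X$ has operator norm at most $t^2$, so $\xi^\circ/t^2\in\varphi(\mathcal G)$.

Each entry is deleted with probability at most $16/t^2$. Cauchy–Schwarz and $\mathbb E\theta^4=3$ give $\mathbb E\|\xi-\xi^\circ\|^2\le7V/t$. The square root of $\operatorname{tail}_k$ is the distance to the set of $k$-sparse vectors, so it is 1-Lipschitz. Consequently,

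$$\eta^3V\le2t^4R_k(\psi)+14V/t .$$

With $t=28/\eta^3$, we obtain $\operatorname{tail}_K(g)\le V\le4t^4\eta^{-3}R_k(\psi)$. Take the supremum over $g$. ∎

### A.5. Proof of Theorem 4.4

**Lower bound.** Take $F_i(W)=\langle G^i,W\rangle$, and let $\bar G$ be the mean of the $G^i$. Then

$$F(\widehat W)-\min F=\frac{\|\mu\widehat W+\bar G\|^2}{2\mu}.$$

Thus $-\mu\widehat W$ solves the aggregation problem, and Theorem 4.1 applies. For $b\le N$ we have $f_N(b)\ge1/(1+3b)\ge f_\infty(b)/3$, which proves the last assertion of (a).

**The gradient estimator.** Work in mapped coordinates, with $E=\mathcal E_\infty(B)$. Let $U$ be the span of the active coordinates, and start from $W_1=0$. The estimator $\hat g_t$ is conditionally unbiased for the projection of $\nabla\bar F(W_t)$ onto $U$.

The inequalities (4) remain valid for $N=\infty$. The computations of Appendix A.2 therefore give at most $B/T$ expected bits per round, and

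$$\mathbb E\|\hat g_t\|^2\le M^2:=576\,TE,\qquad \|\operatorname{proj}_{U^\perp}\nabla\bar F(W)\|^2\le256E\ \text{ for all }W.\tag{10}$$

**Upper bound in (a).** Use

$$W_{t+1}=W_t-\frac2{\mu(t+1)}(\hat g_t+\mu W_t).$$

For $t\ge2$, the vector $-\mu W_t$ is a convex combination of earlier estimators. Hence $\mathbb E\|\hat g_t+\mu W_t\|^2\le4M^2$. Let $W_U$ minimize $F$ on $U$, and put $d_t=\mathbb E\|W_t-W_U\|^2$. Expanding $d_{t+1}$ and using strong convexity gives

$$\mathbb EF(W_t)-F(W_U)\le\frac{4M^2}{\mu(t+1)}+\frac\mu4\big((t-1)d_t-(t+1)d_{t+1}\big).$$

Multiply by $t$ and sum. The average of the iterates with weights proportional to $t$ has expected excess at most $8M^2/(\mu(T+1))\le4608E/\mu$ over $F(W_U)$.

Write the global minimizer as $W'+W''$, with $W'\in U$ and $W''\perp U$. By convexity and (10),

$$F(W_U)-\min F\le-\langle\nabla\bar F(W'),W''\rangle-\frac\mu2\|W''\|^2\le\frac{128E}\mu .$$

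**Part (b).** Use $W_{t+1}=W_t-\eta\hat g_t$. Smoothness and telescoping give

$$\frac1T\sum_t\mathbb E\|\operatorname{proj}_U\nabla\bar F(W_t)\|^2\le\frac\Delta{\eta T}+\frac{L\eta M^2}2 .$$

For $\eta=\sqrt{2\Delta/(LTM^2)}$, the right side is $\sqrt{1152L\Delta E}$. Add the second bound in (10). ∎

### A.6. Proofs for Section 6

**Proof of Corollary 6.1.** Implied constants depend only on $\alpha,\beta$.

*Lower bound.* Let $n\in\{1,\min\{N,B\}\}$ and $k=\lceil B/n\rceil$. Consider the uniform fractional matchings on the leading $1\times k$, $k\times1$ and $\lceil\sqrt k\rceil\times\lceil\sqrt k\rceil$ blocks. One of them has at least $k$ entries with $\lambda_ex_e\gtrsim k^{-1-\gamma}$. Under any allocation, at least $k/2$ of these entries receive at most $2n$ bits. Since $f_N(2n)\ge1/(1+15n)$,

$$\mathcal E_N(B)\gtrsim k^{-\gamma}/n\gtrsim B^{-\gamma}n^{\gamma-1}.$$

*Upper bound.* It suffices to allocate at most $B$ bits on the infinite grid. Split it into blocks $[2^p,2^{p+1})\times[2^q,2^{q+1})$ with $p,q\ge0$. A matching has weight at most $c_{pq}=2^{\min(p,q)-\alpha p-\beta q}$ within a block. Give each entry of that block the number $y_e=c_{pq}2^{-p-q}$. If an allocation $b$ is averaged within each block, convexity of $f_N$ shows that the resulting objective is at most $\sum_ey_ef_N(b_e)$.

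On the line $p+q=m$, write $c_{pq}=2^{-\gamma m-j}$. Then $j\ge0$. As a function of $p$, it has two linear pieces with nonzero slopes, because $|\alpha-\beta|\ne1$. So only $O(1)$ blocks on this line have $j$ in a given unit interval. Summing two geometric series gives

$$\#\{e:y_e\ge t\}\lesssim\sum_{j\ge0}\ \sum_{m:\,(1+\gamma)m+j\le\log_2(1/t)}2^m\lesssim t^{-1/(1+\gamma)} .$$

The $k$-th largest $y_e$ is thus $O(k^{-1-\gamma})$. It remains to bound $\sum_kk^{-1-\gamma}f_N(b_k)$. Below, $c'>0$ is small enough to respect the budget.

If $\gamma<1$, choose $\gamma<\kappa<1$. Take $b_k=c'(B/k)^\kappa$ for $k\le B$, and zero afterwards. Using $f_N(b)\le1/(1+b)$, the sum is $O(B^{-\gamma})$.

If $\gamma>1$, choose $1<\kappa<\gamma$, and put $n=\min\{N,B\}$ and $k_0=B/n$. Take

$$b_k=c'n(k_0/k)^{1/2}\ \ (k\le k_0),\qquad b_k=c'n(k_0/k)^\kappa\ \ (k>k_0).$$

The terms with $k>k_0$ sum to $O(k_0^{-\gamma}/n)$, since $f_N(b)\le1/b$. If $k_0=1$, the remaining term obeys the same bound. Otherwise $n=N$, and for $k\le k_0$,

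$$f_N(b_k)\le\frac1{N\big(4^{c'\sqrt{k_0/k}}-1\big)}\lesssim\frac1N\Big(\frac k{k_0}\Big)^{1+\gamma}.$$

These terms also sum to $O(k_0^{-\gamma}/n)=O(B^{-\gamma}n^{\gamma-1})$. ∎

**Proof of Proposition 6.2.** Let $\Pi_A$ project onto the eigenvectors of $\widehat A$ with eigenvalue at least $2\epsilon$. Since $A\preceq2\widehat A+2\epsilon I$,

$$\Pi_AA\Pi_A\preceq A':=3\Pi_A\widehat A\Pi_A,\qquad \Pi_A^\perp A\Pi_A^\perp\preceq6\epsilon I .$$

A retained eigenvalue satisfies $\hat a_v\le2a_v+\epsilon\le2a_v+\hat a_v/2$. Thus the $v$-th eigenvalue of $A'$ is at most $12a_v$. Define $\Pi_Z$ and $Z'$ in the same way.

The matrices $\Pi_ZG^i\Pi_A$ are admissible for $(Z',A')$. Algorithm 1 estimates their mean with error at most $576\cdot144\,\mathcal E_N(B)$.

The discarded part of a gradient is $G\Pi_A^\perp+\Pi_Z^\perp G\Pi_A$. By interlacing, the $v$-th eigenvalue of $\Pi_A^\perp A\Pi_A^\perp$ is at most $\min\{a_v,6\epsilon\}$. Inequality (1), applied with this moment bound, and the rearrangement inequality give

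$$\|G\Pi_A^\perp\|^2\le\sum_uz_u\min\{a_u,6\epsilon\}.$$

The other term is bounded symmetrically. Averaging over clients and applying the triangle inequality completes the proof. ∎
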